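# On the minimum sample size for choosing among many distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An i.i.d. sample comes from one of $M$ known probability measures. We find how many observations are needed to identify that measure when the $M$ measures are pairwise at least $d$ apart, and how many are needed to select one of them within $d$ of it when no separation is assumed. The answers hold in the worst case over the measures and have the form $(1+o(1))\rho^{-1}\log M$ as $M\to\infty$. Distance is measured by any bounded symmetric $f$-divergence, $d$ and the error probability $\beta$ are fixed, and rules may be randomized. For variational distance $v$, identification has rate $\rho=\sup_s\{sv/2-\log(s^{-1}\sinh s)\}$. Selection with $\beta<1/2$ has rate $L_K(v)/2$, where $L_K$ is Vajda's tight lower bound. This is exactly half the rate of estimators which may leave the class. As $v\to0$ these two rates are respectively three times and twice that of maximum likelihood. Away from the points $\beta=1-1/k$, the rate of selection in variational distance is a step function of $\beta$ with infinitely many steps.

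**Résumé**

**Sur la taille minimale d'échantillon pour choisir parmi de nombreuses lois.** Un échantillon i.i.d. provient de l'une de $M$ lois connues. Pour toute $f$-divergence symétrique et bornée, on détermine le nombre d'observations nécessaires pour identifier cette loi lorsque les lois sont séparées, ou pour en choisir une qui lui soit proche. Les résultats valent au premier ordre quand $M\to\infty$, dans le pire des cas et pour des règles randomisées. La précision et la probabilité d'erreur $\beta$ sont fixées, avec $\beta\ne1-1/k$ pour le second problème. En variation totale, la constante est explicite pour l'identification, ainsi que pour la sélection si $\beta<1/2$.

## 1. Main results

The question studied here is how many observations it takes to choose among $M$ probability measures. A *class* is a list $P_1,\dots,P_M$ of known probability measures on an arbitrary measurable space. We observe $X_1,\dots,X_n$, independent with law $P_\theta$, where $\theta$ is unknown. Accuracy is measured by an $f$-divergence $D(P,Q)=\int pf(q/p)\,d\mu$, the main example being the variational distance $V(P,Q)=\int|p-q|\,d\mu$. We write $K(P,Q)=\int p\log(p/q)\,d\mu$.

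Given $d>0$ and $0<\beta<1$, consider four requirements on a possibly randomized rule, each to be met for every $\theta$.

* **(I) Identification.** $\Pr_\theta(\hat\theta\ne\theta)\le\beta$. Here we admit only classes with $D(P_i,P_j)\ge d$ for $i\ne j$.
* **(II) Selection in mean.** $\mathbf E_\theta D(P_\theta,P_{\hat\theta})\le d$.
* **(III) Selection with confidence.** $\Pr_\theta(D(P_\theta,P_{\hat\theta})>d)\le\beta$.
* **(IV) Unrestricted estimation.** $\Pr_\theta(D(P_\theta,\hat P)>d)\le\beta$, where $\hat P$ may be any probability measure.

For each problem let $N(M)$ be the least $n$ such that every admitted class of size $M$ has such a rule. The *rate* of the problem is $\lim_{M\to\infty}(\log M)/N(M)$.

For $D=V$ and $d=v$ bounded away from $2$, it is classical that $N(M)$ has order $v^{-2}\log M$; see Le Cam [12], Yatracos [17] and Devroye and Lugosi [4]. The union bound for maximum likelihood achieves the rate $-\frac12\log(1-v^2/4)\sim v^2/8$ in (I) and (III). We know of no better constant for these two problems in the literature. Work on hypothesis selection [3,2,11,1] allows the true law to lie outside the class, and finds the best approximation factors and the order of magnitude of the sample size. For $M=2$ the sample size is known up to constants [14]. Closest to (IV) is the argument of Yang and Barron [16], by which averaged Bayes predictive distributions have Kullback–Leibler risk at most $(\log M)/n$.

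Exact results are available for a related extremal problem about two measures. Vajda [15] introduced $L_K(v)=\inf\{K(P,Q):V(P,Q)=v\}$, and Fedotov, Harremoës and Topsøe [6] parametrized it. Gilardoni [7] solved the problem for every $f$-divergence in place of $K$, and Harremoës and Vajda [9] treated any two $f$-divergences. We show that the rate of (IV) is the value of this two-measure problem, and we find the extremal problems which replace it in (I)–(III).

Throughout, $f$ is convex, $f(1)=0$, $f(u)=uf(1/u)$ and $0<c:=f(0+)<\infty$. Thus $D$ is symmetric and takes values in $[0,2c]$. This covers $V$, the squared Hellinger distance $h^2$, and the triangular and Jensen–Shannon divergences. Put $F(p,q)=pf(q/p)$, extended by continuity to $p,q\ge0$.

Call a random variable $U\ge0$ a *ratio* if $\mathbf EU=1$ and $\operatorname{Ent}U:=\mathbf EU\log U<\infty$. The *envelope* of a set of points in the plane is the function
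$$d\mapsto\inf\{y:\ (x,y)\text{ is in the convex hull of the set and }x\ge d\}.$$
Define $L$, $C$ and $H_k$, $k\ge2$, on $[0,2c[$ as the envelopes of the following sets of points:
$$
\begin{aligned}
L:&\quad\big(\mathbf EF(U,1),\ \operatorname{Ent}U\big),&&U\text{ a ratio};\\
C:&\quad\big(\mathbf EF(U,U'),\ \operatorname{Ent}U\big),&&U,U'\text{ i.i.d. ratios};\\
H_k:&\quad\Big(\tbinom k2^{-1}\sum_{i<j}\mathbf EF(U_i,U_j),\ \frac1k\sum_i\operatorname{Ent}U_i\Big),&&U_1,\dots,U_k\text{ independent ratios}.
\end{aligned}\tag{1}
$$

**Theorem 1.1.** *Let $f$ be as above, and fix $0<d<2c$ and $0<\beta<1$.*

1. *Problems* (I) *and* (II) *have rate $C(d)$. In* (II), *$N(M)\le(\log M)/C(d)$ for every $M$.*
2. *If $1-\frac1{k-1}<\beta<1-\frac1k$ for an integer $k\ge2$, problem* (III) *has rate $H_k(d)$. The sequence $H_k(d)$ is nondecreasing and converges to $C(d)$.*
3. *Problem* (IV) *has rate $L(d)$.*

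For the variational distance $L$ is Vajda's function $L_K$, and the two other principal rates can also be computed.

**Theorem 1.2.** *Let $D=V$ and $0<v<2$. Then*
$$C(v)=\sup_{s>0}\Big\{\frac{sv}2-\log\frac{\sinh s}s\Big\},\qquad H_2(v)=\frac12L_K(v).\tag{2}$$
*Moreover $H_k(v)<C(v)$ for every $k$, so the sequence $H_k(v)$ takes infinitely many values. If only the maximum likelihood rule is allowed, the rate of* (I) *and of* (III) *is $-\frac12\log(1-v^2/4)$.*

As $v\to0$ the four rates stand in the proportion $1:2:3:4$.

| Problem, with $D=V$ | Rate | As $v\to0$ |
|---|---|---|
| (I) or (III) by maximum likelihood | $-\frac12\log(1-v^2/4)$ | $v^2/8$ |
| (III) with $\beta<1/2$ | $L_K(v)/2$ | $v^2/4$ |
| (I) and (II) | $C(v)$ | $3v^2/8$ |
| (IV) | $L_K(v)$ | $v^2/2$ |

In particular, for every $v$ and every $\beta<1/2$, requiring the estimate to belong to the class asymptotically doubles the sample size, although the true law belongs to the class.

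The formula for $C$ has a geometrical meaning in the two-tangent construction of [7]. The extremal ratio is $U=se^{s\xi}/\sinh s$, with $\xi$ uniform on $[-1,1]$, and it gives the parametrization
$$v=2\Big(\coth s-\frac1s\Big),\qquad C(v)=s\coth s-1-\log\frac{\sinh s}s.\tag{3}$$
The ends $u_\pm=se^{\pm s}/\sinh s$ of its range give the same value $t$ to $u-1-\log u$. Hence the tangents to $u\log u$ at $u_-$ and $u_+$ meet on the line $u=1$, and $-u_-$ and $-u_+$ are the two real values of Lambert's $W$ at $-e^{-1-t}$. In the extremal pair of [7] the likelihood ratio takes only these two values. In the hardest large class its logarithm is uniformly distributed between $\log u_-$ and $\log u_+$.

The Hellinger distance behaves differently. Jensen's inequality gives $\mathbf E\sqrt U\ge e^{-(\operatorname{Ent}U)/2}$, with equality when $U$ has a single nonzero value. So for $D=h^2$ we have $C(d)=H_k(d)=L(d)/2=-\log(1-d/2)$. There are no steps, and the union bound for maximum likelihood is sharp.

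We have no closed form for $H_k$ when $D=V$ and $k\ge3$. At the excluded values $\beta=1-1/k$, monotonicity in $\beta$ only places the limit points of $(\log M)/N(M)$ between $H_k(d)$ and $H_{k+1}(d)$.

Several ingredients of the proofs are borrowed. Proposition 2.2 combines the estimator of [16] with an exponential inequality of the kind used by Zhang [18]. The choice of a favourable time in Proposition 2.4 is in the spirit of the pinning lemma of Montanari [13]. Proposition 2.5 uses standard strong converse and soft covering estimates; see [8]. The first formula in (2) amounts to maximizing entropy for a given Gini index, a computation known in econometrics [10].

## 2. Proofs

The function $F$ is symmetric, convex and positively homogeneous, hence subadditive. Also $F(p,p)=0$ and $F(1,0)=c$. Therefore, for nonnegative arguments,
$$0\le F(p,q)\le c|p-q|,\qquad F(p+p',q+q')\le F(p,q)+c(p'+q').\tag{4}$$
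For every $\eta>0$, piecewise linear interpolation on the segment $p+q=1$ gives a homogeneous Lipschitz function within $\eta(p+q)$ of $F$. It follows that $D(P,T)-D(S,T)\to0$, uniformly in $P,S,T$, as $V(P,S)\to0$.

We use Pinsker's inequality $V^2\le2K$ and the bound $\int\sqrt{pq}\le(1-V^2/4)^{1/2}$ (see [7]). Lower case letters denote densities, and the dominating measure is omitted from integrals.

**Proposition 2.1.** *The functions $L$, $C$ and $H_k$ are finite, convex, continuous and nondecreasing on $[0,2c[$, and vanish only at $0$. They satisfy*
$$C\big((1-1/k)d\big)\le H_k(d)\le H_{k+1}(d)\le C(d).\tag{5}$$
*If $\bar S=\sum_iw_iS_i$ is a finite mixture of probability measures and $Q$ is any probability measure, then*
$$C\Big(\sum_{i,j}w_iw_jD(S_i,S_j)\Big)\le\sum_iw_iK(S_i,\bar S)\le\sum_iw_iK(S_i,Q).\tag{6}$$

**Proof.** Envelopes are convex and nondecreasing. Ratios equal to $1/\eta$ with probability $\eta$, and to $0$ otherwise, give abscissas in (1) tending to $2c$ as $\eta\to0$. So the three functions are finite. They are nonnegative and vanish at $0$, and hence are continuous. By (4) and Pinsker's inequality, every point $(x,y)$ in (1) has $x<2c$ and $x\le2c\sqrt{2y}$. This gives positivity.

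Let the law of $U$ be the average of the laws of $U_1,\dots,U_k$. Then $\operatorname{Ent}U$ is the ordinate in the last line of (1), and $\mathbf EF(U,U')$ is at least $1-1/k$ times the abscissa. This proves the first inequality in (5). The second follows by averaging over the $k$-element subsets of $k+1$ ratios, and the third by taking i.i.d. ratios.

For (6), let $U^x$ equal $s_i(x)/\bar s(x)$ with probability $w_i$. Integrate $C(\mathbf EF(U^x,U'^x))\le\operatorname{Ent}U^x$ against $\bar S$ and apply Jensen's inequality. The last two members of (6) differ by $K(\bar S,Q)\ge0$. $\square$

We turn to sufficiency. Fix $R>0$ and put
$$n=\lceil(\log M)/R\rceil,\qquad\ell=\lceil\sqrt n\,\rceil,\qquad\kappa=n^{-1/3}.$$
It is enough to show that $n+\ell$ observations suffice for large $M$ whenever $R$ is below the asserted rate. We may assume $\kappa\le1/2$. All limits in Propositions 2.2–2.4 are uniform over classes and priors.

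**Proposition 2.2.** *There is a sequence $\varepsilon=\varepsilon_n\to0$, depending only on $f$ and $R$, with the following property. From $X_1,\dots,X_n$ one can construct a probability measure $\bar Q$, a list $\mathcal L\subset\{1,\dots,M\}$ and probability measures $S_1,\dots,S_M$ such that $\Pr_\theta(\theta\notin\mathcal L)\le e^{-n\kappa^2}$ for every $\theta$, and*
$$K(S_j,\bar Q)\le R+\kappa,\qquad V(S_j,P_j)\le\varepsilon,\qquad\sup_T|D(S_j,T)-D(P_j,T)|\le\varepsilon\qquad(j\in\mathcal L).\tag{7}$$

**Proof.** Let $Q_t$ be the conditional law of $X_t$ given $X_1,\dots,X_{t-1}$ under the uniform prior, and let $\bar Q=n^{-1}\sum_{t\le n}Q_t$. Put $A(P,Q)=\int p^{1-\kappa}q^\kappa$ and
$$\mathcal L=\{j:A(P_j,\bar Q)\ge e^{-\kappa(R+\kappa)}\}.$$
Under $\Pr_\theta$ the product
$$\prod_{t\le n}\frac{[q_t(X_t)/p_\theta(X_t)]^\kappa}{A(P_\theta,Q_t)}$$
has mean one. So it is at most $e^{n\kappa^2}$ outside an event of probability at most $e^{-n\kappa^2}$. Also
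$$\prod_tq_t(X_t)=\frac1M\sum_j\prod_tp_j(X_t)\ge e^{-nR}\prod_tp_\theta(X_t).$$
Outside that event we therefore have $\prod_tA(P_\theta,Q_t)\ge e^{-n\kappa(R+\kappa)}$. Concavity of $A(P_\theta,\cdot)$ and the arithmetic–geometric mean inequality then give $\theta\in\mathcal L$.

For $j\in\mathcal L$ let $s_j=p_j^{1-\kappa}\bar q^{\,\kappa}/A(P_j,\bar Q)$. For other $j$ let $S_j=\bar Q$. If $j\in\mathcal L$, then
$$(1-\kappa)K(S_j,P_j)+\kappa K(S_j,\bar Q)=-\log A(P_j,\bar Q)\le\kappa(R+\kappa).$$
Thus $K(S_j,\bar Q)\le R+\kappa$ and $K(S_j,P_j)\le2\kappa(R+1)$. Pinsker's inequality and the uniform continuity of $D$ give the rest of (7). $\square$

We need two facts about priors. First, the risk vectors of randomized rules form a convex subset of $\mathbf R^M$. By separation, the minimax risk is the supremum over priors of the Bayes risk.

Second, let $\Theta$ have any prior, write $X^t=(X_1,\dots,X_t)$, and let $i_t=I(\Theta;X_{t+1}\mid X^t)$ be the conditional mutual information. The observations are i.i.d. given $\Theta$. Expanding $I(\Theta,X_{t+1};X_{t+2}\mid X^t)$ in both orders therefore gives
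$$i_t-i_{t+1}=I(X_{t+1};X_{t+2}\mid X^t)\ge0,\qquad\text{and hence}\qquad i_t\le\frac{\log M}{t+1},\tag{8}$$
because $\sum_{t\ge0}i_t\le\log M$.

**Proposition 2.3.** *Every $R<C(d)$ is achievable in* (I), *and every $R<L(d)$ in* (IV). *In* (II), *$N(M)\le(\log M)/C(d)$.*

**Proof.** (I) Fix an integer $r$ with $C((1-1/r)d)>R$. If $\mathcal L$ had $r$ distinct members, (6) with equal weights and (7) would give
$$C\big((1-1/r)(d-2\varepsilon)\big)\le R+\kappa.$$
This is false for large $n$, so $|\mathcal L|<r$. Choose from $\mathcal L$ by maximum likelihood, using only the $\ell$ further observations. By (4) the members of the class are at variational distance at least $d/c$ from each other. The error probability is thus at most
$$e^{-n\kappa^2}+r\big(1-d^2/(4c^2)\big)^{\ell/2}\to0.$$

(IV) Take $\hat P=\bar Q$. If $\theta\in\mathcal L$, the ratio $s_\theta/\bar q$ under $\bar Q$ shows that $L(D(S_\theta,\bar Q))\le R+\kappa$. Since $R<L(d)$, continuity of $L$ and (7) give $D(P_\theta,\bar Q)\le d$ for large $n$.

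(II) Let $t=\lfloor(\log M)/C(d)\rfloor$, and choose $d_1<d$ with $C(d_1)>(\log M)/(t+1)$. Given a prior, draw $\hat\theta$ from the posterior given $X^t$. Then $\Theta$ and $\hat\theta$ are conditionally i.i.d. By (6), Jensen's inequality and (8),
$$C\big(\mathbf ED(P_\Theta,P_{\hat\theta})\big)\le i_t<C(d_1).$$
So every Bayes risk is at most $d_1$, and the minimax risk is less than $d$. $\square$

For (III) we use the Erdős–Stone theorem [5] in the following form. *Given $k\ge2$, $r\ge1$ and $\gamma>0$, there is an $m$ such that every graph on $m$ vertices with at least $(1-\frac1{k-1}+\gamma)\binom m2$ edges contains $k$ disjoint sets of $r$ vertices, with any two vertices from different sets adjacent.*

We apply it to a graph on independent draws from the posterior. The main point is that, at a suitable time, all large sets of draws have nearly the same average, however those sets are chosen.

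**Proposition 2.4.** *If $\beta>1-\frac1{k-1}$, every $R<H_k(d)$ is achievable in* (III).

**Proof.** Fix the following constants, in this order and independently of $M$:

* $\gamma>0$ with $\beta':=1-\frac1{k-1}+2\gamma<\beta$;
* $\eta>0$ with $9kc\eta<d$ and $H_k(d-9kc\eta)>R$;
* an integer $r$ with $\log(r\eta^2)\ge(R+2)/\eta$;
* $m$ as in the Erdős–Stone theorem.

It suffices to prove that, for large $M$, every prior has a rule with Bayes error probability at most $\beta'$.

*Step 1: choice of the time.* By (8), $i_n\le R$. Hence some $t$ with $n\le t<n+\ell$ satisfies $I(X_{t+1};X_{t+2}\mid X^t)\le R/\ell$. Let $w$ be the posterior given $X^t$, and let $G=\sum_jw_jP_j$. For every measurable $\varphi$ with values in $[0,1]$,
$$\sum_jw_j\Big(\int(p_j-g)\varphi\Big)^2=\int\varphi\otimes\varphi\ d\Big(\sum_jw_jP_j\otimes P_j-G\otimes G\Big)\le\zeta,\tag{9}$$
where $\zeta=\frac12V(\sum_jw_jP_j\otimes P_j,\,G\otimes G)$. By Pinsker's and Jensen's inequalities, $\mathbf E\zeta\le(R/2\ell)^{1/2}\to0$.

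The rule draws $\hat\theta$ from $w$. Suppose that its Bayes error probability exceeds $\beta'$. Given $X^t$, draw $\Theta_1,\dots,\Theta_m$ independently from $w$, and join $i$ to $i'$ when $D(P_{\Theta_i},P_{\Theta_{i'}})>d$. The expected edge density of this graph equals that error probability. So, with probability at least $\gamma$, the edge density is at least $1-\frac1{k-1}+\gamma$.

*Step 2: all averages of $r$ draws are close to $G$.* Write $\sigma_i$ for the density of $S_{\Theta_i}$. For $J\subset\{1,\dots,m\}$ with $|J|=r$, let $\sigma_J=r^{-1}\sum_{i\in J}\sigma_i$. With $\chi(y)=\min\{1,\max\{y,0\}\}$, define
$$\varphi_J=\chi\Big(\frac{\sigma_J-g}{\eta\bar q}\Big),\qquad\varphi_{J,i}=\chi\Big(\frac{\sigma_J-\sigma_i/r-g}{\eta\bar q}\Big)\quad(i\in J).$$
Where $\bar q=0$ all the $\sigma_i$ vanish, and we set both functions equal to $0$.

Consider the event
$$\Theta_i\in\mathcal L\ \text{ for all }i,\qquad\int(p_{\Theta_i}-g)\varphi_{J,i}\le\frac\eta2\ \text{ for all }J\text{ and all }i\in J.\tag{10}$$
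Each $(\Theta_i,X^t)$ has the law of $(\Theta,X^t)$, so Proposition 2.2 controls the first condition. The function $\varphi_{J,i}$ depends only on $X^t$ and on the draws other than $\Theta_i$. Hence (9) and Chebyshev's inequality control the second. The probability that (10) fails is at most
$$me^{-n\kappa^2}+4r\tbinom mr\eta^{-2}\,\mathbf E\zeta\to0.$$

Suppose that (10) holds and $\varepsilon\le\eta/2$. Then $\int(\sigma_i-g)\varphi_{J,i}\le\eta$ by (7). Next, $0\le\varphi_J-\varphi_{J,i}\le\min\{1,\sigma_i/(r\eta\bar q)\}$, and (7) gives $\int\sigma_i\log_+(\sigma_i/\bar q)\le R+\kappa+e^{-1}\le R+2$. Splitting according to whether $\sigma_i\le r\eta^2\bar q$, we obtain
$$\int\sigma_i(\varphi_J-\varphi_{J,i})\le\eta+\frac{R+2}{\log(r\eta^2)}\le2\eta.$$
Finally $y_+\le1+y\chi(y)$. Therefore, for every $J$,
$$
\begin{aligned}
\int(g-\sigma_J)_+=\int(\sigma_J-g)_+&\le\eta+\frac1r\sum_{i\in J}\int(\sigma_i-g)\varphi_J\\
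&\le\eta+\frac1r\sum_{i\in J}\Big[\int(\sigma_i-g)\varphi_{J,i}+\int\sigma_i(\varphi_J-\varphi_{J,i})\Big]\le4\eta.
\end{aligned}\tag{11}
$$

*Step 3: extraction of $k$ independent ratios.* For large $M$ some outcome satisfies both (10) and the edge density bound of Step 1. Fix it, and let $J_1,\dots,J_k$ be the sets given by the Erdős–Stone theorem. Put $\sigma_*=\min_j\sigma_{J_j}$. By (11), $\int\sigma_*\ge1-4k\eta$.

Let $I_1,\dots,I_k$ be independent, with $I_j$ uniform on $J_j$. At each $x$ with $\sigma_*(x)>0$, the variables $U_j^x=\sigma_{I_j}(x)/\sigma_{J_j}(x)$ are independent ratios. Read $\sigma_*U_j$ as $0$ where $\sigma_*=0$. Then $\sigma_{I_j}\ge\sigma_*U_j$, and the difference has expected integral $1-\int\sigma_*$. For $j\ne l$ the vertices $I_j$ and $I_l$ are adjacent. So (7) and (4) give
$$d-2\varepsilon\le\mathbf E\int F(\sigma_{I_j},\sigma_{I_l})\le\int\sigma_*\,\mathbf EF(U_j,U_l)+8kc\eta.$$
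On the other hand, by the last inequality in (6) and by (7),
$$\int\sigma_*\operatorname{Ent}U_j\le\frac1r\sum_{i\in J_j}\int\sigma_i\log\frac{\sigma_i}{\sigma_{J_j}}\le R+\kappa.$$

Apply the definition of $H_k$ at each $x$ and integrate against $\sigma_*$. Jensen's inequality is valid for this subprobability density because $H_k(0)=0$. The result is
$$H_k(d-2\varepsilon-8kc\eta)\le R+\kappa.$$
For large $M$ this contradicts the choice of $\eta$. $\square$

**Proposition 2.5.** *Under the hypotheses of Theorem 1.1, let $R$ exceed the rate asserted for one of the four problems. Then, for large $M$, $n=\lfloor(\log M)/R\rfloor$ observations do not suffice for that problem.*

**Proof.** By continuity, the convex hull of the relevant set in (1) contains a point $(d',R_0)$ with $d'>d$ and $R_0<R$. Represent it as an average over a finitely valued random index $Y$, each value of which specifies the laws of the ratios. For (IV) we take $Y$ constant, since the first set in (1) is already convex.

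For (III) we include in $Y$ a uniform random permutation of the $k$ ratios. After averaging over $Y$, each ratio then has entropy $R_0$ and each pair has $\mathbf EF(U_i,U_j)=d'$. In this case we also divide $\{1,\dots,M\}$ into $k$ groups of size at least $\lfloor M/k\rfloor$.

Let $\nu$ be the law of $(Y,u_1,\dots,u_M)$, where the $u_\theta$ are independent given $Y$. Each $u_\theta$ has the law of $U$, or in (III) the law of $U_j$ if $\theta$ is in group $j$. Define the class by $dP_\theta=u_\theta\,d\nu$, and let $Z_\theta=\prod_{t\le n}u_\theta(X_t)$.

Fix $R_0<R_1<R$. The law of $Z_\theta$ under $\Pr_\theta$ does not depend on $M$ or $\theta$. So the law of large numbers gives
$$\tau_n:=\Pr\nolimits_\theta(Z_\theta>e^{nR_1})\to0.$$
If a possibly randomized list $\mathcal L'$ has at most $r$ members, with $r$ fixed, a change of measure to $\nu^n$ yields
$$\frac1M\sum_\theta\Pr\nolimits_\theta(\theta\in\mathcal L')\le\tau_n+\frac{re^{nR_1}}M\to0.\tag{12}$$

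(I) and (II). Here $D(P_i,P_j)=d'$ for $i\ne j$. By (12) with $r=1$, the average error probability of any rule tends to $1$, and its average loss tends to $d'>d$.

(III). Members of different groups are at divergence $d'>d$, so a successful rule must find the right group. Let $\mathcal G$ be a group. Under $\nu^n$, given the $n$ values of $Y$, the $Z_\theta$ are independent with mean one. Split each $Z_\theta$ according to whether $Z_\theta\le e^{nR_1}$. Bounding the first part by its conditional variance and the second by its mean, we get
$$V\Big(\frac1{|\mathcal G|}\sum_{\theta\in\mathcal G}P_\theta^n,\ \nu^n\Big)\le\Big(\frac{e^{nR_1}}{|\mathcal G|}\Big)^{1/2}+2\tau_n\to0.$$
Under $\nu^n$, any rule selects some group with probability at most $1/k$. For some $\theta$ in that group, the probability of success is therefore at most $1/k+o(1)<1-\beta$.

(IV). By (12), it suffices to find $r$ such that no probability measure $T$ is within divergence $d$ of $r$ members of the class.

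The function $F$ is a countable supremum of linear forms $ap+bq$. Hence there are $\eta>0$ and finitely many of these forms whose maximum at $(U,1)$ has expectation greater than $d+2\eta$. Let $(a(u),b(u))$ be the form attaining that maximum at $(u,1)$. Let $(a_0,b_0)$ be the one with the largest $b$, and let $B$ be the largest value of $|a|$.

For a set $J$ of $r$ indices, let
$$\Gamma=\Big\{\frac1r\sum_{\theta\in J}b(u_\theta)\ge\mathbf Eb(U)-\eta\Big\}.$$
Bound the integrand of $D(P_\theta,T)$ from below by the form $(a(u_\theta),b(u_\theta))$ on $\Gamma$, and by $(a_0,b_0)$ off $\Gamma$. The average over $J$ of the coefficient of $T$ is then at least $\mathbf Eb(U)-\eta$ at every point. Thus, for every $T$,
$$\frac1r\sum_{\theta\in J}D(P_\theta,T)\ge\mathbf E[Ua(U)+b(U)]-\eta-2B\max_{\theta\in J}P_\theta(\Gamma^c).$$
Under $P_\theta$ the other $r-1$ coordinates are i.i.d. copies of $U$, so $P_\theta(\Gamma^c)\to0$ as $r\to\infty$. For some $r$ independent of $M$, the right side therefore exceeds $d$. $\square$

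Propositions 2.3–2.5 and (5) prove Theorem 1.1. The evaluation of $H_2$ rests on an extension of Vajda's bound, which is the case $U_2\equiv1$ of the next statement. Note that $L=L_K$ when $D=V$. Indeed, ratios are likelihood ratios $dP/dQ$ under $Q$, and mixing with the constant ratio scales $V$ and $K$ by the same factor. In particular $L_K$ is convex and nondecreasing.

**Proposition 2.6.** *For independent ratios $U_1$ and $U_2$,*
$$L_K(\mathbf E|U_1-U_2|)\le\operatorname{Ent}U_1+\operatorname{Ent}U_2.$$

**Proof.** Every law with mean one is a mixture of laws with mean one supported on at most two points. By convexity of $L_K$, we may assume that $U_i$ has support $\{a_i,b_i\}$ with $a_i\le1\le b_i$.

If $[a_2,b_2]\subset[a_1,b_1]$, then $\mathbf E|U_1-U_2|=\mathbf E|U_1-1|$, and the claim follows from the definition of $L_K$. The opposite inclusion is handled in the same way. By symmetry, there remains the case $a_1<a_2<1<b_1<b_2$.

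Put
$$q_1=\Pr(U_1=b_1),\quad p_1=b_1q_1>q_1,\qquad q_2=\Pr(U_2=a_2),\quad p_2=a_2q_2<q_2.$$
Let $B_p$ be the Bernoulli law with mean $p$. Then $\operatorname{Ent}U_i=K(B_{p_i},B_{q_i})$. Since $U_1>U_2$ only at $(b_1,a_2)$,
$$v:=\mathbf E|U_1-U_2|=2(p_1q_2-q_1p_2).$$
It suffices to exhibit two measures with $V\ge v$ and $K\le\operatorname{Ent}U_1+\operatorname{Ent}U_2$.

If $p_2+q_2\le1$, take $B_{p_1}\otimes B_{p_2}$ and $B_{q_1}\otimes B_{q_2}$. Their divergence $K$ is $\operatorname{Ent}U_1+\operatorname{Ent}U_2$. Their masses at $(1,0)$ differ by
$$p_1(1-p_2)-q_1(1-q_2)=\frac v2+(p_1-q_1)(1-p_2-q_2)\ge\frac v2.$$

If $p_2+q_2>1$, take $B_{p_1}\otimes B_{q_2}$ and $B_{q_1}\otimes B_{p_2}$. Their masses at $(1,1)$ differ by $v/2$. The bound on $K$ holds because
$$K(B_{p_2},B_{q_2})-K(B_{q_2},B_{p_2})=\int_{p_2}^{q_2}\frac{2x-p_2-q_2}{x(1-x)}\,dx\ge0.$$
To see the sign, pair points symmetric about the midpoint $(p_2+q_2)/2$, which exceeds $1/2$. $\square$

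**Proof of Theorem 1.2.** Proposition 2.6 gives $H_2\ge L_K/2$. The pairs $(U,1)$ give the reverse inequality.

To compute $C$, realize a ratio $U$ as a nondecreasing function of a variable $\xi$ uniform on $[-1,1]$. With an independent copy $(U',\xi')$,
$$\mathbf E|U-U'|=\mathbf E[(U-U')\operatorname{sgn}(\xi-\xi')]=2\,\mathbf E[U\xi].$$
Gibbs' inequality gives
$$s\,\mathbf E[U\xi]\le\operatorname{Ent}U+\log\mathbf Ee^{s\xi}=\operatorname{Ent}U+\log\frac{\sinh s}s,$$
with equality for $U=se^{s\xi}/\sinh s$. For this ratio $\mathbf E|U-U'|=2(\coth s-1/s)$, which ranges over $]0,2[$. This proves (2) and (3).

Next we show that $H_k(v)<C(v)$. Let $W_s$ be the ratio with the two values $u_\pm=s\coth s\pm s$, and let $W_0\equiv1$. Using $\log u_\pm=\pm s-\log(s^{-1}\sinh s)$ and $\mathbf EW_s=1$, we find
$$s\,\mathbf E|W_s-1|-\operatorname{Ent}W_s=\psi(s):=s\coth s-1+\log\frac{\sinh s}s=\frac d{ds}\Big(s\log\frac{\sinh s}s\Big).$$
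The function $\psi$ is strictly convex, since both $s\coth s$ and $\log(s^{-1}\sinh s)$ are.

Let $s/2>0$ be the slope of a supporting line of $H_k$ at $v$. Take independent ratios $U_j$ distributed as $W_{sj/(k-1)}$, for $j=0,\dots,k-1$, and let $(x,y)$ be their point in (1). Jensen's inequality gives $\mathbf E|U_i-U_j|\ge\mathbf E|U_j-1|$ for $i<j$. Hence
$$\frac{sv}2-H_k(v)\ge\frac{sx}2-y\ge\frac1k\sum_{j=0}^{k-1}\psi\Big(\frac{sj}{k-1}\Big)>\int_0^1\psi(sz)\,dz=\log\frac{\sinh s}s\ge\frac{sv}2-C(v).$$
The strict inequality holds because the average is a convex combination of the trapezoidal sums with $k-1$ intervals and with one interval, and both exceed the integral.

Finally, consider maximum likelihood. It selects a member at variational distance at least $v$ from $P_\theta$ with probability at most $M(1-v^2/4)^{n/2}$. So every $R<-\frac12\log(1-v^2/4)$ is achievable.

For larger $R$, choose $\delta\in\,]v/2,1[$ with $-\frac12\log(1-\delta^2)<R$, and let $n=\lfloor(\log M)/R\rfloor$. Let $U$ equal $(1\pm\delta)/(1\mp\delta)$ with probability $(1\mp\delta)/2$. Then $\mathbf E|U-1|=\mathbf E|U-U'|=2\delta$. Build $\nu$ and $P_1,\dots,P_{M-1}$ from $U$ as in Proposition 2.5, and add $\nu$ to the class. All distances in this class equal $2\delta>v$.

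Under $\nu^n$ the events $\{Z_\theta>1\}$ are independent. Each occurs when more than half of the $n$ values of $u_\theta$ are the larger one, so each has probability $(1-\delta^2)^{n/2}e^{o(n)}$. Since $M\ge e^{nR}$, at least one of them occurs with probability tending to one. Thus maximum likelihood fails with probability tending to one when $\nu$ is the true law. $\square$
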